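# A Short Proof of the Brooks–Reny Theorem on Matrix Games and Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brooks and Reny (2023) attach to any linear programming (LP) problem, together with a positive solution bound for it, a matrix game in which each equilibrium reveals either a saddle point of the problem or an unbounded direction. We give a shorter, self-contained proof of their theorem, valid over every ordered field and for every such bound. After a standard reduction of supports, the key step is to estimate one bilinear expression from above and from below. The argument dispenses with the best reply constructed in the original proof, and with the auxiliary linear programs and the optimal basic solution used in the recent proof of Adler and von Stengel (2026). With the same bound, it also applies to the game of von Stengel (2024).

Keywords: Zero-sum games, linear programming duality, solution bounds.

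JEL Codes: C61, C72.

## 1 Introduction

The attempt to derive the duality theory of linear programming from von Neumann's (1928) minimax theorem goes back at least to Dantzig (1951), who associated a symmetric game with each LP problem. As Dantzig knew, an equilibrium of that game can fail to say anything about the problem. Adler (2013) closed the gap. Brooks and Reny (2023) then found a game in which *every* equilibrium gives either optimal solutions of the primal and dual programs or an unbounded direction, so that strong duality follows as soon as an equilibrium is known to exist. Another game with this property is due to von Stengel (2024).

In the Brooks–Reny game, the column player proposes a primal-dual pair whose entries sum to at most a given number $\alpha$, and the row player is paid the amount by which the proposal violates an optimality condition of her choosing. If her equilibrium payoff is not positive, the proposal solves the LP problem. The difficulty lies in the other case. Her strategy then refutes every proposal of size at most $\alpha$, and one must show that it refutes proposals of every size.

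We know of two proofs. Brooks and Reny construct a second best reply for the column player, taking care that every row that is tight in the given equilibrium remains tight, and then read off the value of the game from a column that this reply uses. Adler and von Stengel (2026, Theorem 2) give a shorter argument, the simplest of which we are aware. They transform the players' problems into a bounded "Phase I" program and its dual, and apply complementary slackness. They assume that the bound is slack at some optimum of that program, and they secure this assumption separately (in their Section 7.2) by citing the theorem that a linear program in standard form with a finite optimal value has an optimal basic solution.

Our aim is to show that less is needed. The equilibrium itself supplies a proposal that violates no condition by more than the equilibrium payoff $v$. When $v>0$, shrinking a support gives another such proposal, $q$, of size strictly less than $\alpha$. We never have to show that $q$ is a best reply or that it optimizes anything. We just weight the row player's equilibrium inequalities by $q$, weight the inequalities satisfied by $q$ by the row player's strategy, and compare. The proof appeals to no outside result. Remark 2 identifies the steps that we have taken from earlier work.

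## 2 Preliminaries

We adopt the setting and terminology of Brooks and Reny (2023). Scalars belong to an arbitrary ordered field $F$. Vectors are columns, $(x,y)$ is the vector obtained by stacking $x$ on $y$, and vector inequalities are read entry by entry. The symbols $0$, $1$, and $I$ stand for zero arrays, vectors of ones, and identity matrices of suitable sizes. The *support* of a vector is the set of indices of its non-zero entries.

An *LP problem* $(A,b,c)$, where $A\in F^{m\times n}$, $b\in F^m$, and $c\in F^n$, consists of the primal and dual programs

$$\max\{c^\top x: Ax\le b,\ x\ge 0\},\qquad \min\{b^\top y: A^\top y\ge c,\ y\ge 0\}.$$

A pair $(x,y)\ge 0$ is a *saddle point* if $Ax\le b$, $A^\top y\ge c$, and $c^\top x=b^\top y$. It is an *unbounded direction* if $Ax\le 0$, $A^\top y\ge 0$, and $c^\top x>b^\top y$. We use weak duality in its homogeneous form: for $x,y\ge0$ and any scalar $z$,

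$$Ax\le zb\ \text{ and }\ A^\top y\ge zc\quad\Longrightarrow\quad z\,c^\top x\le y^\top Ax\le z\,b^\top y. \tag{1}$$

Put

$$\hat A:=\begin{bmatrix}0&-A^\top\\ A&0\\ -c^\top&b^\top\end{bmatrix},\qquad \hat b:=\begin{pmatrix}-c\\ b\\ 0\end{pmatrix},\qquad C:=\begin{bmatrix}\hat A& I&-1\end{bmatrix},$$

where the last block of $C$ is a single column. A solution $w\ge0$ of $Cw=\hat b$ is *basic* if the columns of $C$ indexed by its support are linearly independent. A scalar $\alpha$ is a *solution bound* for $(A,b,c)$ if $1^\top w<\alpha$ for every basic solution $w$. A basic solution is determined by its support, so there are finitely many of them, and positive solution bounds always exist.

A *strategy* in a matrix game $P$ is a non-negative vector whose entries sum to one. The row player maximizes. Strategies $s$ and $t$ for the row and column players form an *equilibrium*, with payoff $v=s^\top Pt$, if neither player gains by deviating, that is, if $Pt\le 1v$ and $s^\top P\ge v1^\top$.

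## 3 The Canonical Game Revisited

Here is the theorem, followed by its complete proof.

**Theorem 1** (Brooks and Reny, 2023). *Let $\alpha>0$ be a solution bound for the LP problem $(A,b,c)$, and consider the game*

$$P:=\begin{bmatrix}\alpha\hat A&0\end{bmatrix}-\hat b1^\top=\alpha\begin{bmatrix}0&-A^\top&0\\ A&0&0\\ -c^\top&b^\top&0\end{bmatrix}+\begin{bmatrix}c&\cdots&c\\ -b&\cdots&-b\\ 0&\cdots&0\end{bmatrix}.$$

*Suppose that the row strategy $s=(x,y,z)$ and the column strategy $t=(x^*,y^*,z^*)$, both in $F^n\times F^m\times F$, form an equilibrium of $P$. Then $(\alpha x^*,\alpha y^*)$ is a saddle point or $(x,y)$ is an unbounded direction.*

*Proof.* We first show that, for every scalar $\delta\ge0$,

$$\text{if }\ \hat Aq\le\hat b+1\delta\ \text{ has a solution } q\ge0,\ \text{ then it has one with }\ 1^\top q<\alpha. \tag{2}$$

Adding slack variables gives a vector $w=(q,u,r)\ge0$ with $Cw=\hat b$ and last entry $r\le\delta$. Among all such vectors, take one with minimal support. If it is not basic, then $Cd=0$ for some $d\neq0$ that vanishes off the support of $w$. Scale $d$ so that its last non-zero entry is positive and $\max_{j:\,w_j>0}d_j/w_j=1$. Then $w-d$ is a non-negative solution with last entry at most $r$ and with smaller support, a contradiction. So $w$ is basic. Hence $1^\top q\le1^\top w<\alpha$ and $\hat Aq=\hat b+1r-u\le\hat b+1\delta$, which proves (2).

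Now let $v$ be the equilibrium payoff, and put $q^*:=(\alpha x^*,\alpha y^*)$ and $\mu:=v+s^\top\hat b$. The equilibrium inequalities read

$$\hat Aq^*\le\hat b+1v,\qquad \alpha s^\top\hat A\ge\mu1^\top,\qquad -s^\top\hat b\ge v. \tag{3}$$

If $v\le0$, then $\hat Aq^*\le\hat b$. This says that $\alpha x^*$ and $\alpha y^*$ are feasible and that $b^\top(\alpha y^*)\le c^\top(\alpha x^*)$, so $q^*$ is a saddle point by weak duality.

If $v>0$, then (2) and (3) give $q\ge0$ with $\hat Aq\le\hat b+1v$ and $1^\top q<\alpha$. Therefore

$$\mu\,1^\top q\ \le\ \alpha s^\top\hat Aq\ \le\ \alpha s^\top(\hat b+1v)\ =\ \mu\,\alpha, \tag{4}$$

which forces $\mu\ge0$. By (3), $s^\top\hat A\ge0$ and $s^\top\hat b<0$. Written out, these say that $A^\top y\ge zc$, $Ax\le zb$, and $c^\top x>b^\top y$. So $z=0$ by (1), and $(x,y)$ is an unbounded direction. $\square$

**Remark 1.** The proof uses neither the minimax theorem nor any form of Farkas' lemma, so it serves the purpose for which Brooks and Reny designed the game. The minimax theorem, which holds over any ordered field (Gale, 1960), gives an equilibrium of $P$, and hence a saddle point or an unbounded direction $(x,y)$. In the second case, $c^\top x>0$ or $b^\top y<0$. If $c^\top x>0$, then the dual is infeasible, because a feasible $y'$ would give $c^\top x\le y'^\top Ax\le0$, and the primal, if feasible, is unbounded along $x$. The case $b^\top y<0$ is symmetric. This is the strong duality theorem.

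**Remark 2.** The argument for (2) is the classical one behind the theorem of Carathéodory (1911). Brooks and Reny also use it, and the idea of capping the last coordinate is taken from their proof. So are the treatment of the case $v\le0$ and the deduction that $z=0$. The number $-\mu/\alpha$ is the multiplier $\rho$ of Adler and von Stengel, and (4) is a direct substitute for their use of complementary slackness to show that it vanishes.

The simplification lies in joining (2) to the equilibrium inequalities through (4) alone. Compared with Brooks and Reny, we do not keep track of tight rows, turn $q$ into a strategy, verify that it is a best reply, or use either player's indifference on the support of a strategy. Compared with Adler and von Stengel, we need no auxiliary programs, no correspondence between their optima and the equilibria, and no theorem on the existence of optimal basic solutions. The usual proof of that theorem already contains the argument for (2). If the slackness of the bound is simply assumed, as in their Theorem 2, then the first paragraph of our proof can be deleted.[1]

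[1] Their formulation has other uses. It identifies the value of the game and gives bijections between the equilibrium sets of several games. These results are not part of Theorem 1.

**Remark 3.** Statement (2) is not a detour: apart from the strictness of its last inequality, it is implied by the conclusion of the theorem. To see this, let $\alpha>0$ be arbitrary, and suppose that some equilibrium of $P$ satisfies that conclusion. Let $\hat Aq\le\hat b+1\delta$ with $q\ge0$ and $\delta\ge0$. We show that $v\le\delta$, so that $q^*$ solves the same system with $1^\top q^*\le\alpha$.

We may assume that $v>0$. Then $q^*$ is not a saddle point, so $(x,y)$ is an unbounded direction and $(x,y,0)^\top\hat A\ge0$. The last row pays $v$ whenever $z>0$, and the last entry of $\hat b$ is zero, so

$$v=(x,y,0)^\top\hat Aq^*+zv-s^\top\hat b\ \ge\ zv+v.$$

Thus $z=0$ and $s^\top\hat A\ge0$. It follows that $\delta\ge s^\top(\hat Aq-\hat b)\ge-s^\top\hat b\ge v$.

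**Remark 4.** The strictness in (2) cannot be dropped. Take $m=n=1$, $(A,b,c)=(-1,-2,1)$, and $\alpha=1$. The system in (2) is solvable only if $\delta\ge1$, and then $q=(1,0)$ solves it with $1^\top q=\alpha$. The game is

$$P=\begin{bmatrix}1&2&1\\ 1&2&2\\ -1&-2&0\end{bmatrix}.$$

The second row and the first column form an equilibrium, but $(1,0)$ is not a saddle point and $(0,1)$ is not an unbounded direction.

## 4 Addendum: Von Stengel's Game

The same comparison applies to the game of von Stengel (2024, Theorem 7), for which Adler and von Stengel (2026, Theorem 3) introduce a second pair of auxiliary programs. Up to the order of its rows and columns, and with $\alpha$ as its bound, the game is

$$Q:=\begin{bmatrix}\hat A&-\hat b\\ 1^\top&-\alpha\end{bmatrix}.$$

**Theorem 2** (after von Stengel, 2024). *Let $\alpha>0$ be a solution bound for $(A,b,c)$. Suppose that the row strategy $(s,\sigma)$, where $s=(x,y,z)\in F^n\times F^m\times F$, and the column strategy $(p,\tau)\in F^{n+m}\times F$ form an equilibrium of $Q$. Then either $\tau>0$ and $p/\tau$ is a saddle point, or $(x,y)$ is an unbounded direction.*

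*Proof.* Let $v$ be the equilibrium payoff. Since $1^\top p=1-\tau$, the equilibrium inequalities read

$$\hat Ap\le\tau\hat b+1v,\qquad 1-v\le(\alpha+1)\tau,\qquad s^\top\hat A\ge(v-\sigma)1^\top,\qquad -s^\top\hat b\ge v+\alpha\sigma.$$

If $v\le0$, then $\tau>0$ and $\hat A(p/\tau)\le\hat b$, so $p/\tau$ is a saddle point.

Let $v>0$, and suppose that $\sigma>v$. Then $0\le1^\top s=1-\sigma<(\alpha+1)\tau$. In particular $\tau>0$, and $p/\tau$ solves the system in (2) with $\delta=v/\tau$. The solution $q$ that (2) provides satisfies

$$(\alpha+1)v\ >\ (1-\sigma)\frac v\tau\ \ge\ s^\top(\hat Aq-\hat b)\ \ge\ (v-\sigma)\alpha+v+\alpha\sigma\ =\ (\alpha+1)v,$$

which is impossible. Hence $\sigma\le v$, so $s^\top\hat A\ge0$. Also $s^\top\hat b<0$. As at the end of the proof of Theorem 1, (1) now gives $z=0$, and $(x,y)$ is an unbounded direction. $\square$
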